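# The cost of ignoring the momentum in the optimal control of Langevin barrier crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition trajectories of Langevin dynamics are generated exactly by a force built from the momentum gradient of the committor. Collective variables depend on positions only, and for this reason Yuan, Shah, Bentz, and Cameron confined their model reduction to overdamped dynamics. We determine how well the best smooth, time-independent, position-dependent force can do. The system is a single barrier, most concave at its top where its frequency is $\omega$, together with $d-1$ decoupled harmonic modes. It starts on the most likely transition path, the friction $\gamma$ is fixed, and the temperature $\epsilon$ tends to zero. The force must produce a transition with probability one, and its error is the relative entropy to the true transition trajectories.

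The least error is asymptotic to an explicit multiple of $\log(1/\epsilon)$ if $\gamma>\omega/\sqrt2$, and to $\frac14\log^2(1/\epsilon)$ if $\gamma=\omega/\sqrt2$. At lower friction, it has order $1/\epsilon$ if $d=1$. If $d\ge2$, it equals $\epsilon^{-\theta}$ up to logarithmic factors, with an explicit $\theta\in(0,1/3)$. This last rate is attained by a force that turns a harmonic mode into a clock.

## 1 Introduction

Rare transitions between metastable states can be simulated by adding a control force to the dynamics. The ideal force reproduces the true transition trajectories, but it is a function on the whole phase space. Practical forces depend on fewer variables. In this work, we find the error that cannot be avoided when the momenta are left out.

### 1.1 An overview

Transition path theory describes transitions from a set $A$ to a set $B$ through the committor $q^+$, the probability of reaching $B$ before $A$ [2]. Lu and Nolen [3] derived the equation of the transition trajectories. For overdamped dynamics, its drift solves an optimal control problem [4, 5]. Yuan, Shah, Bentz, and Cameron [1] extended this to degenerate noise. For Langevin dynamics with unit mass, their optimal force is $2\gamma\epsilon\nabla_p\log q^+$.

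Control forces are now often learned [6–9], and Singh and Limmer [6] have studied which inputs such forces need. For overdamped dynamics, Earle and Van Koten [10] measure the error caused by an approximate committor by relative entropy. Controls obtained from reduced models are studied in [11, 12].

### 1.2 Controls that do not see the momentum

Section 6.4 of [1] observes that a committor lifted from collective variables has no momentum dependence, and so gives no approximation to the Langevin control. This leaves open whether some *other* position-dependent force does well.

The closest analysis we know is that of Sanders, Baldovin, and Muratore-Ginanneschi [13]. They steer Langevin dynamics between two distributions by a time-dependent potential on a fixed time interval. We know of no earlier lower bound, or optimal rate, for position-dependent forces in the problem of [1].

### 1.3 Goals and summary of main results

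We seek the least relative entropy $\Gamma_\epsilon$ between the controlled and the true transition trajectories. We minimize over all smooth, time-independent functions of the positions that enforce the transition. The potential is a one-dimensional barrier, most concave at its top, plus $d-1$ decoupled harmonic modes. The process starts on the most likely path, and $\epsilon\to0$ at fixed $\gamma$. Let $\lambda>0$ solve $\lambda^2+\gamma\lambda=\omega^2$.

**1. A critical friction.** For every $d$, we have $\Gamma_\epsilon\sim\frac{\lambda}{2(\gamma-\lambda)}\log\frac1\epsilon$ if $\gamma>\omega/\sqrt2$, and $\Gamma_\epsilon\sim\frac14\log^2\frac1\epsilon$ if $\gamma=\omega/\sqrt2$. The optimal cost itself has order $1/\epsilon$, so little is lost.

**2. An obstruction in one dimension.** If $\gamma<\omega/\sqrt2$ and $d=1$, then $\Gamma_\epsilon$ has order $1/\epsilon$. The potential and friction of the Duffing oscillator in [1] lie in this regime.

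**3. An anomalous exponent.** If $\gamma<\omega/\sqrt2$ and $d\ge2$, then $\Gamma_\epsilon=\epsilon^{-\theta+o(1)}$ with $\theta=(\lambda-\gamma)/(3\lambda-2\gamma)$. Thus a coordinate on which the committor does not depend lowers the error by a power of the temperature.

Several ingredients are classical. These include the most likely path [14], the logarithmic time spent near a saddle [15], and the use of a longitudinal coordinate as time, as in beam optics. Our comparison of diffusions with different noise coefficients follows the entropy method of [16]. Paying a control cost to store information in the state recalls Witsenhausen's example [17].

Section 2 gives the background, Section 3 states the theorem, and Section 4 describes the controllers. Section 5 treats the Duffing oscillator, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

Throughout, $\Lambda=\log(1/\epsilon)$ and $\epsilon$ is small. The positive constants $c$ and $C$ do not depend on $\epsilon$ or on the control.

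### 2.1 The control problem

The position is $(x,\xi)\in\mathbb R\times\mathbb R^{d-1}$. The potential is $V(x)+\frac12\xi^\top Q\xi$, where $Q$ is symmetric positive definite. With $\sigma=\sqrt{2\gamma\epsilon}$, the dynamics controlled by a force $(u,w)$ are

$$
\begin{aligned}
dX&=P\,dt,& dP&=(-V'(X)-\gamma P+u)\,dt+\sigma\,dW,\\
d\Xi&=\Pi\,dt,& d\Pi&=(-Q\Xi-\gamma\Pi+w)\,dt+\sigma\,dW^\perp .
\end{aligned}\tag{1}
$$

Let $A=\{x<a\}$ and $B=\{x>b\}$, where $a<0<b$. Let $\tau$ be the exit time of $X$ from $(a,b)$.

**Assumption 1.** $V$ is smooth, $V'>0$ on $[a,0)$, $V'<0$ on $(0,b]$, and $V''(0)=-\omega^2<0$.

**Assumption 2.** $V''\ge-\omega^2$ on $[a,0]$.

The cost functional of [1] is

$$
\mathcal C=\frac1{4\gamma\epsilon}\,\mathbb E\int_0^\tau(u^2+|w|^2)\,dt\tag{2}
$$

if $\tau<\infty$ and $X_\tau=b$ almost surely, and $\mathcal C=\infty$ otherwise. A *position feedback* is a control that is a smooth function of $(x,\xi)\in(a,b]\times\mathbb R^{d-1}$. It may depend on $\epsilon$, be unbounded, and be nonconservative.

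We use two standard facts about the relative entropy $\mathrm{KL}$. Let $\mathbb P$ and $\mathbb P'$ be the laws, up to a stopping time, of two systems (1) with the same start. Suppose the second control is a smooth function of time and state. Girsanov's theorem gives

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac1{4\gamma\epsilon}\,\mathbb E_{\mathbb P}\int|\text{difference of the two forces}|^2dt,\tag{3}
$$

with equality if the first control is also such a function. Moreover, for any two laws and any event $\mathcal A$,

$$
\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{4}
$$

Let $q^+$ denote the committor at the starting point. Over all adapted controls, $\inf\mathcal C=-\log q^+$. This is the assertion of [1, Theorem 3.1], which is stated for compact domains. Here the lower bound follows from (3). The bound is attained by Föllmer's theorem [18, 19]: a law of finite entropy relative to Wiener measure is that of a Brownian motion with an adapted drift, and the entropy is half the expected energy of the drift. One applies this to the noise conditioned on $X_\tau=b$.

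For a position feedback of finite cost, $\mathcal C+\log q^+$ is the relative entropy of the controlled law with respect to the uncontrolled law conditioned on $X_\tau=b$. Our object of study is

$$
\Gamma_\epsilon=\inf_{\text{position feedback}}\mathcal C+\log q^+ .
$$

### 2.2 The most likely transition path

The most likely path to the barrier top is the time reversal of the noiseless descent. It is the stable manifold $p=p_*(x)$ of the origin for $\dot x=p$, $\dot p=-V'+\gamma p$. The function $p_*$ is smooth on a neighborhood of $[a,0]$, positive on $[a,0)$, and satisfies

$$
p_*p_*'=\gamma p_*-V',\qquad p_*(0)=0,\qquad p_*'(0)=-\lambda .
$$

**Assumption 3.** The process starts at a fixed $X_0=x_0\in(a,0)$, with $P_0=p_*(x_0)$ and $\Xi_0=\Pi_0=0$.

Let $x_*$ solve $\dot x_*=p_*(x_*)$ with $x_*(0)=x_0$. Then $|x_*(t)|\asymp p_*(x_*(t))\asymp e^{-\lambda t}$. Define

$$
\ell=-p_*',\qquad k=\gamma-\ell,\qquad f_0=kp_*=2\gamma p_*-V',\qquad S=\gamma\int_{x_0}^0p_*\,dx.
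$$

Note that $\ddot x_*+\gamma\dot x_*=f_0(x_*)$, and that $k(0)=\gamma-\lambda$ has the sign of $\gamma-\omega/\sqrt2$.

We measure the momentum and the force by their deviations $Y=P-p_*(X)$ and $v=u-2\gamma p_*(X)$. Then

$$
\dot X=p_*(X)+Y,\qquad dY=(-k(X)Y+v)\,dt+\sigma\,dW.\tag{5}
$$

Put $\Psi(x,y)=p_*(x)y-\gamma\int_x^0p_*$, so that $\Psi(x_0,0)=-S$. If $\mathcal L$ is the generator of (5), then $\mathcal L\Psi=\gamma p_*^2+p_*v-\ell y^2$. Hence

$$
\frac{u^2}{4\gamma}=\mathcal L\Psi+\frac{v^2}{4\gamma}+\ell y^2.\tag{6}
$$

Finally, $p_*'\le-\lambda/2$ near $0$. As long as $\sup|Y|$ is small, Gronwall's inequality therefore gives, uniformly in $t$,

$$
|X_t-x_*(t)|\le C\sup_{s\le t}|Y_s|.\tag{7}
$$

## 3 The price of position feedback

**Theorem 3.1.** *Let Assumptions 1–3 hold, fix $\gamma>0$ and $d\ge1$, and let $\epsilon\to0$. Then $-\log q^+=S/\epsilon+(\frac12+o(1))\Lambda$, and:*

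*(i) if $\gamma>\omega/\sqrt2$, then $\displaystyle\Gamma_\epsilon=\Big(\frac{\lambda}{2(\gamma-\lambda)}+o(1)\Big)\Lambda$;*

*(ii) if $\gamma=\omega/\sqrt2$, then $\Gamma_\epsilon=(\frac14+o(1))\Lambda^2$;*

*(iii) if $\gamma<\omega/\sqrt2$ and $d\ge2$, then*

$$
\tfrac12\Lambda^{-3}\epsilon^{-\theta}\le\Gamma_\epsilon\le\Lambda^C\epsilon^{-\theta},\qquad\theta=\frac{\lambda-\gamma}{3\lambda-2\gamma};
$$

*(iv) if $\gamma<\omega/\sqrt2$ and $d=1$, then $c/\epsilon\le\Gamma_\epsilon\le C/\epsilon$.*

The proof estimates the *excess* $K=\mathcal C-S/\epsilon$. Its infimum over all controls is $(\frac12+o(1))\Lambda$, and $\Gamma_\epsilon$ is what the restriction to position feedback adds. The lower bounds are proved in Appendices A–C and the upper bounds in Appendix D. Assumption 2 is used only for the upper bounds in (i) and (ii). The exponent $\theta$ enters through the identity

$$
(1-\gamma/\lambda)(1-2\theta)=\theta.\tag{8}
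$$

**Remark 1.** The threshold has a simple explanation when $d=1$. Under any position-dependent force, the flux measure $p\,dp$ of a bundle of noiseless trajectories contracts at rate $\gamma$. Near the top, the speed $p$ must decay at rate $\lambda$. The spread of the momenta therefore grows at rate $\lambda-\gamma$.

**Corollary 3.1.1.** *Let $d=1$ and $\gamma>0$, under Assumptions 1–3. Position feedbacks with relative entropy $o(1/\epsilon)$ converge to $2\gamma p_*$ in $L^2_{\rm loc}[x_0,0)$. In particular, the overdamped optimal force $2\epsilon\,\partial_x\log\int_a^xe^{V/\epsilon}$, used in (1), has relative entropy at least $c/\epsilon$.*

The first claim is Step 1 of Appendix C. The second follows because the overdamped force tends to $2V'=2\gamma p_*+2\ell p_*$, which differs from $2\gamma p_*$.

## 4 Construction of the controllers

All our controls have the form

$$
u=V'(X)+f_{\rm wall}(X)+f\tag{9}
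$$

with $f$ bounded. Here $f_{\rm wall}\ge0$ is smooth, equals $(x-a)^{-2}$ near $a$, and vanishes for $x\ge(a+x_0)/2$. Away from the wall, $f$ is the total force and $v=f-f_0$.

The control is switched off on a small scale $\mu\ge\sqrt\epsilon$, according to the *release condition*

$$
c(\mu+x_+)\le f\le C(\mu+|x|),\qquad f=-V'(x)\ \text{ for }x\ge\mu.\tag{10}
$$

Let $f_{\rm rel}$ be a smooth function that satisfies (10) on $[a,b]$.

### 4.1 High friction

Let $\gamma\ge\lambda$. Then $f_0\ge0$ on $[a,0]$. Indeed, Assumption 2 gives $f_0'=2\gamma k-2\gamma^2-V''\le2\gamma k$. If $f_0=kp_*$ were negative somewhere, it would decrease from there on, contradicting $f_0(0)=0$.

Take $\mu=\sqrt\epsilon$, $w=0$, and $f=f_0+v$ on $[a,0]$. Here $v(x)$ is smooth and monotone, with

$$
v=\epsilon\ \text{ for }x\le-2\mu\Lambda^3,\qquad v=\mu\ \text{ for }x\ge-\mu\Lambda^3.\tag{11}
$$

Continue $f$ smoothly so that (10) holds on $[-\mu\Lambda^3,b]$. This controller attains (i) and (ii).

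### 4.2 Low friction: a harmonic mode as a clock

Let $\gamma<\lambda$, $d\ge2$, and $\mu=\epsilon^{(1-\theta)/2}$. The force $w=Q\xi+\gamma\mu e_1$ makes the first harmonic mode drift:

$$
\Xi^1_t=\mu\,m(t)+\sigma\int_0^te^{-\gamma(t-s)}W^{\perp,1}_s\,ds,\qquad m(t)=t-\frac{1-e^{-\gamma t}}\gamma.\tag{12}
$$

The *clock reading* $\hat t$ is a fixed smooth, nondecreasing, Lipschitz function of $\xi^1/\mu$ that equals $m^{-1}$ on $[m(1),\infty)$.

Define $t_1$ and $t_2$ by $e^{-\lambda t_1}=\mu^2/\sqrt\epsilon$ and $e^{-\lambda t_2}=\mu$. Both $t_1$ and $t_2-t_1$ tend to infinity. Extend $f_0$ smoothly to $[a,b]$ and set

$$
f(x,\xi)=\begin{cases}f_0(x),&\hat t\le t_1,\\ f_0(x_*(\hat t)),&t_1+1\le\hat t\le t_2,\\ f_{\rm rel}(x),&\hat t\ge t_2+1.\end{cases}\tag{13}
$$

In the two gaps, use convex combinations whose weights are smooth in $\hat t$. In the middle regime, the force ignores $x$, which stops the instability of Remark 1. This controller attains the upper bound in (iii).

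## 5 Example: the Duffing oscillator

Let $V(x)=\frac14(x^2-1)^2$ and $-1<a<0<b<1$. Assumptions 1 and 2 hold with $\omega=1$. Theorem 3.1 gives the following behavior of $\Gamma_\epsilon$.

| $\gamma$ | $\lambda$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| $2$ | $0.414$ | $0.131\,\Lambda$ | $0.131\,\Lambda$ |
| $1$ | $0.618$ | $0.809\,\Lambda$ | $0.809\,\Lambda$ |
| $1/\sqrt2$ | $0.707$ | $\Lambda^2/4$ | $\Lambda^2/4$ |
| $1/2$ | $0.781$ | order $1/\epsilon$ | $\epsilon^{-\theta+o(1)}$, $\theta\approx0.209$ |

The last row has the friction used in [1]. The sets $A$ and $B$ there are ellipses in phase space. Ours are defined by position, as sets lifted from collective variables are.

## 6 Conclusion

For a barrier with decoupled harmonic modes, we have found how closely position feedback can approach the optimal Langevin control of [1]. The loss is logarithmic in the temperature above the friction $\omega/\sqrt2$ and a power of it below. Collective variables that suffice to describe the transition need not suffice to control it well.

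We have not treated coupled potentials, the constant in (iv), or the logarithmic factors in (iii). The clock controller is nonconservative, and we do not know whether a bias potential can attain the exponent $\theta$.

## Appendix A. The excess controls the deviations

Let $T$ be the first time at which $X=0$.

**Lemma A.1.** *There are a constant $\delta>0$ and a function $D(x,y,v)\ge c(v^2+y^2)$, equal to $v^2/(4\gamma)+\ell y^2$ when $|x|,|y|\le\delta$, such that every adapted control of finite cost satisfies*

$$
\mathbb E\int_0^T\Big(D+\frac{|w|^2}{4\gamma}\Big)dt\le\epsilon(K+C),\qquad\mathbb EY_T^2\le C(1+\epsilon K).\tag{A-1}
$$

*Proof.* The coefficient $\ell$ in (6) may be negative away from the top, so we correct $\Psi$. Make the following choices.

- Take $x_1\in(a,0)$ with $\ell\ge\lambda/2$ on $[x_1,0]$.
- Take $\vartheta\in(0,1)$ with $\ell+\gamma\vartheta>0$ on $[a,0]$. This is possible because $\ell+\gamma=V'/p_*$ is positive on $[a,0)$ and equals $\lambda+\gamma$ at $0$.
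- Let $\chi(x)$ increase smoothly from $0$ for $x\le x_1$ to $1$ for $x\ge x_1/2$.
- Let $\phi(y)$ be smooth and even, equal to $y^2$ for $|y|\le\delta$ and constant for $|y|\ge2\delta$, with $0\le\phi'/(2y)\le1$.

For a large constant $L$, set

$$
G=\tfrac\vartheta2\big(y^2-\chi(x)\phi(y)\big)\ge0,\qquad\Phi=\Psi+G-\epsilon L\min(x,x_1/2),\qquad D=\frac{u^2}{4\gamma}-\mathcal L\Phi.
$$

The kink of $\Phi$ in $x$ is harmless because $X$ is continuously differentiable. We have $G_y=ry$, where $0\le r\le\vartheta$ and $r=\vartheta$ for $x\le x_1$. By (6),

$$
D=\frac{(v-2\gamma ry)^2}{4\gamma}+(1-r)(\ell+\gamma r)y^2+\tfrac\vartheta2\chi'\phi\,p-\gamma\epsilon G_{yy}+\epsilon Lp\,\mathbf 1_{x<x_1/2}.
$$

The second term is at least $c_1y^2$, with $c_1>0$ independent of $\delta$. The third is negative only if $p<0$ and $x\in[x_1,x_1/2]$. There $|y|\ge\max(|p|,p_*)\ge c$, so this term is at least $-C\delta^2y^2$. Fix $\delta\le|x_1|/2$ so that it is at least $-c_1y^2/4$.

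The function $G_{yy}$ is bounded, and it vanishes if $x\ge x_1/2$ and $|y|\le\delta$. So for $x\ge x_1/2$, the fourth term is at least $-c_1y^2/4$. For $x<x_1/2$, the last term is at least $\epsilon Lp_*-\epsilon^2L^2/c_1-c_1y^2/4$. If $L$ is large and $\epsilon$ is small, the last two terms then sum to at least $-c_1y^2/4$. This proves the claims about $D$.

The function $\Phi$ is bounded below, equals $-S+O(\epsilon)$ at the start, and is at least $G$ on $\{x=0\}$. Itô's formula, localization, and Fatou's lemma give

$$
\mathbb E\int_0^T\frac{u^2}{4\gamma}\,dt\ge S-C\epsilon+\mathbb EG(0,Y_T)+\mathbb E\int_0^TD\,dt.
$$

Both bounds follow, since $G\ge0$ and $G(0,y)\ge\frac\vartheta2(y^2-4\delta^2)$. ∎

## Appendix B. Lower bounds in every dimension

Fix a budget $\bar K\in[\Lambda,\epsilon^{-1/3}]$ and a control with $K\le\bar K$. By Lemma A.1,

$$
\mathbb E\int_0^T(v^2+Y^2+|w|^2)\,dt\le C\epsilon\bar K.\tag{B-1}
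$$

Define $M=\Lambda\bar K^{1/2}$ and $\eta=\Lambda^{-2}\bar K^{-1/2}$, and define $s_1$ by $e^{\lambda s_1}=\epsilon^{-1/2}\Lambda^{-3}\bar K^{-1}$.

**Step 1. The trajectory follows the most likely path.** Let $\mathcal G$ be the event that $|(Y,\Xi,\Pi)|\le M\sqrt\epsilon$ up to time $T\wedge(\Lambda/\lambda)$. By (1), (5), (B-1), and the Cauchy–Schwarz inequality, the supremum of $|(Y,\Xi,\Pi)|^2$ over this interval has mean at most $C\epsilon\Lambda\bar K$. Hence $\mathbb P(\mathcal G^c)\le C/\Lambda$.

Define $s=s(t)$ by $X_t=x_*(s)$. Then

$$
\frac{ds}{dt}=\beta:=1+\alpha_s\frac{Y}{\sqrt\epsilon},\qquad\alpha_s=\frac{\sqrt\epsilon}{p_*(x_*(s))}.
$$

For $s\le s_1$ we have $M\alpha_s\le C\eta$. On $\mathcal G$, therefore, $\beta=1+O(\eta)$ and $s=t+o(1)$ until $s$ reaches $s_1$.

**Step 2. The lower bound for all controls.** Take $\bar K=\Lambda$ and $t_0=\sqrt\Lambda$. On $\mathcal G$, let $t'$ minimize $Y_t^2$ over $[s_1-1-\sqrt\Lambda,\,s_1-1]$. Then $Y_{t'}^2\le\Lambda^{-1/2}\int_0^TY^2dt$. On $[t_0,t']$ we have $\ell=\lambda+o(1)$, and completing the square gives

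$$
D=\frac{v^2}{4\gamma}+\ell Y^2\ge\frac\lambda\gamma(kY^2-vY)-o(1)Y^2.
$$

By Itô's formula,

$$
\int_{t_0}^{t'}(kY^2-vY)\,dt\ge\gamma\epsilon(t'-t_0)-\tfrac12Y_{t'}^2-2\sigma\sup_{t\le T}\Big|\int_0^tY\,dW\Big|.
$$

By (B-1) and Doob's inequality, the last two terms have mean $O(\epsilon\sqrt\Lambda)$ on $\mathcal G$. Since $\lambda s_1\sim\Lambda/2$, (A-1) gives

$$
K\ge(\tfrac12-o(1))\Lambda.\tag{B-2}
$$

This bound also holds trivially if $K>\bar K$.

**Step 3. Use the position as time.** From now on, the control is a position feedback and $\bar K$ is general. Put

$$
z=(\mathsf x,\mathsf y,\mathsf p)=\epsilon^{-1/2}(\Xi,Y,\Pi/\beta),\qquad(\mathsf v,\mathsf w)=\epsilon^{-1/2}(v,w).
$$

Then $\mathsf v$ and $\mathsf w$ are smooth functions of $(s,\mathsf x)$, while $k$ and $\ell$ are functions of $s$. We have $\beta=1+\alpha\mathsf y$ and $\alpha'=\ell\alpha$. While $\beta>0$, a time change and Itô's formula give

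$$
\begin{aligned}
d\mathsf x&=\mathsf p\,ds,\\
d\mathsf y&=\beta^{-1}(-k\mathsf y+\mathsf v)\,ds+\sqrt{2\gamma}\,\beta^{-1/2}dB,\\
d\mathsf p&=\big[\beta^{-2}(-Q\mathsf x+\mathsf w)-\gamma\beta^{-1}\mathsf p+2\gamma\alpha^2\beta^{-3}\mathsf p\big]ds-\alpha\beta^{-1}\mathsf p\,(\ell\mathsf y\,ds+d\mathsf y)+\sqrt{2\gamma}\,\beta^{-3/2}dB^\perp,
\end{aligned}
$$

where $B$ and $B^\perp$ are independent Brownian motions.

Setting $\alpha=0$ gives the *ideal system*. There, $(\mathsf x,\mathsf p)$ solves a closed equation driven by $B^\perp$. Suppose the ideal system starts at any point at $s=1$. Then $\mathsf y_s$ is the sum of a variable independent of $B$ and a centered Gaussian $\zeta_s$, determined by $B$, of variance

$$
\Sigma_s=2\gamma\int_1^s\exp\Big(-2\int_r^sk\Big)dr.
$$

So in the ideal system, no feedback reduces the spread of $\mathsf y$. Steps 4–7 transfer this to the true system. The two path laws are mutually singular, so we compare marginals.

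Let $\nabla$ and $\Delta$ act on $(\mathsf y,\mathsf p)$ only. The ideal generator is $\mathsf b\cdot\partial_z+\gamma\Delta$. Its drift has divergence $-k-(d-1)\gamma$, which is bounded *whatever the feedback*. The true generator adds $\mathsf e\cdot\nabla+\gamma\mathsf A:\nabla^2$. For $|z|\le4M$ and $s\le s_1$,

$$
|\mathsf e|\le C\eta(M+|\mathsf v|+|\mathsf w|),\qquad|\mathsf A|+|\nabla\mathsf A|\le C\eta.\tag{B-3}
$$

**Step 4. The law at $s=1$.** Let $T'$ be the first passage time of $X$ at $x_*(1)$. Let $\nu$ be the law of $z$ at that time, restricted to the event that the bound defining $\mathcal G$ holds up to $T'$. On this event, $T'\in[\frac12,2]$.

Compare with the Gaussian system that has total force $f_0(x_*(t))$ along $x$ and $w=0$. For $t\le2\wedge T'$, Gronwall's inequality gives $|X_t-x_*(t)|\le C\int_0^t|Y|$. By (3) and (B-1), the relative entropy up to this time is at most $C\bar K$.

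Rice's formula [20] expresses the intensity of upcrossings of a level, marked by the other coordinates, as $p_+$ times the density of the state. For the Gaussian system, this density is at most $\epsilon^{-C}$ for $t\in[\frac12,2]$. So for a Borel set $E\subset\{|z|\le2M\}$, that system makes its first passage during $[\frac12,2]$ with $z\in E$ with probability at most $\epsilon^{-C}|E|$.

It follows that $\nu$ has a density. The set $E$ where this density exceeds $e^{\Lambda\bar K}$ has $|E|\le e^{-\Lambda\bar K}$. By (4), $\nu(E)\le C/\Lambda$. Let $\nu'$ be the restriction of $\nu$ to the complement of $E$.

**Step 5. Localization.** Multiply $\mathsf v$ and $\mathsf w$ by a cutoff in $\mathsf x$ alone, equal to one for $|\mathsf x|\le4M$. Multiply $\mathsf e$ and $\mathsf A$ by a cutoff $\psi(z)$, equal to one for $|z|\le3M$ and zero for $|z|\ge4M$. The ideal system keeps its structure, and (B-3) now holds everywhere.

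Start the true system from $\nu'$ and kill it when it leaves $\{|z|\le2M\}$. By (B-1), its expected integral of $\mathsf v^2+|\mathsf w|^2$ over $[1,s_1]$ is at most $C\bar K$. The integrand is bounded for fixed $\epsilon$, so we can make two changes that increase this expectation by at most $1$.

First, replace $\nu'$ by a mollification $\rho_1\in C_c^\infty$ that is close enough in $L^1$, and in particular within $1/\Lambda$. It satisfies $\rho_1\le e^{\Lambda\bar K}$ and $\int\rho_1\le1$.

Second, kill at a finite rate $\kappa=n\kappa_0(z)$. Here $\kappa_0\ge0$ is smooth, vanishes exactly on $\{|z|\le2M\}$, and is constant near infinity. As $n\to\infty$, the survival weight decreases to the indicator of staying in the ball, so a large $n$ will do.

The resulting density $\rho(s,z)$ solves

$$
\partial_s\rho=-\operatorname{div}_z(\mathsf b\rho)+\gamma\Delta\rho-\kappa\rho-\nabla\cdot J,\qquad J=\mathsf e\rho-\gamma\nabla\cdot(\mathsf A\rho).\tag{B-4}
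$$

All coefficients are smooth with bounded derivatives. By the Feynman–Kac formula and the moment bounds for stochastic flows [21], forward and backward solutions with data in $C_c^\infty$ are smooth and rapidly decreasing. This justifies the integrations by parts below.

**Step 6. An entropy estimate.** Let $\varsigma=\epsilon^{C_1}$, with $C_1$ fixed in Step 7. Write

$$
\|F\|^2=\int_1^{s_1}\!\!\int\frac{|F|^2}{\rho+\varsigma}\,dz\,ds.
$$

Since $\eta^2(\Lambda M^2+\bar K)\le2/\Lambda$, (B-3) and Step 5 give

$$
\|J\|\le C\Lambda^{-1/2}+C\eta\|\nabla\rho\|.
$$

Put $\Theta(\rho)=\int_0^\rho\log(1+r/\varsigma)\,dr$. Then $\Theta,\Theta'\ge0$ and $0\le\rho\Theta'-\Theta\le\rho$. By (B-4),

$$
\frac d{ds}\int\Theta(\rho)=-\int(\rho\Theta'-\Theta)\operatorname{div}_z\mathsf b-\int\kappa\rho\Theta'+\int\frac{J\cdot\nabla\rho-\gamma|\nabla\rho|^2}{\rho+\varsigma}.
$$

Also $\int\Theta(\rho_1)\le C\Lambda\bar K$. Integrating in $s$ yields $\gamma\|\nabla\rho\|^2\le C\Lambda\bar K+\|J\|\,\|\nabla\rho\|$. Combining the two bounds gives $\|\nabla\rho\|^2\le C\Lambda\bar K$, and then

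$$
\|J\|\le C\Lambda^{-1/2}.\tag{B-5}
$$

**Step 7. Compare the marginals.** Fix $s'\in(1,s_1]$ and a smooth $h:\mathbb R\to[0,1]$. Let $\varphi$ solve the ideal backward equation

$$
(\partial_s+\mathsf b\cdot\partial_z+\gamma\Delta-\kappa)\varphi=0,\qquad\varphi(s',z)=h(\mathsf y)\psi(z).
$$

Then $0\le\varphi\le1$. By Step 3, $\varphi(1,z)\le\sup_{m\in\mathbb R}\mathbb Eh(m+\zeta_{s'})$ for every $z$.

We have $\frac d{ds}\int\varphi^2\ge2\gamma\int|\nabla\varphi|^2-C\int\varphi^2$. Hence $\iint|\nabla\varphi|^2\le Ce^{Cs_1}M^{2d-1}\le\epsilon^{-C_1}$, which fixes $C_1$. Next, (B-4) gives

$$
\frac d{ds}\int\varphi\rho=\int J\cdot\nabla\varphi,\qquad\frac d{ds}\int\varphi^2\rho=\int\big(2\gamma|\nabla\varphi|^2+\kappa\varphi^2\big)\rho+2\int\varphi J\cdot\nabla\varphi.
$$

Let $N^2=\iint(\rho+\varsigma)|\nabla\varphi|^2$. The second identity shows that $2\gamma(N^2-1)\le1+2\|J\|N$, so $N\le C$. By the first identity and (B-5), $\int\varphi\rho$ changes by at most $C\Lambda^{-1/2}$ over $[1,s']$.

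Trajectories in $\mathcal G$ stay in $\{|z|\le2M\}$, where they are neither modified nor killed. Passing from $\nu$ to $\rho_1$ changed the initial law by $O(1/\Lambda)$. Therefore, uniformly in $h$ and $s'$,

$$
\mathbb E[h(\mathsf y_{s'});\mathcal G]\le\sup_m\mathbb Eh(m+\zeta_{s'})+C\Lambda^{-1/2}.
$$

**Step 8. Conclusion.** Let $h$ decrease to the indicator of $[-r,r]$. A shift cannot increase the Gaussian measure of this interval. Hence

$$
\mathbb P(|\mathsf y_s|>r,\ \mathcal G)\ge\mathbb P(|\zeta_s|>r)-C\Lambda^{-1/2}.
$$

Integrating against $2r\,dr$ up to $r=\Lambda^{1/8}\Sigma_s^{1/2}$ gives $\mathbb E[\mathsf y_s^2;\mathcal G]\ge(1-o(1))\Sigma_s$, uniformly in $s$. On $\mathcal G$, we have $D\ge(\lambda-o(1))Y^2$ for $\sqrt\Lambda\le s\le s_1$. By (A-1),

$$
K+C\ge(\lambda-o(1))\int_{\sqrt\Lambda}^{s_1}\Sigma_s\,ds.\tag{B-6}
$$

Recall that $k=\gamma-\lambda+O(e^{-\lambda s})$.

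- If $\gamma>\lambda$, then $\Sigma_s\to\gamma/(\gamma-\lambda)$. Taking $\bar K=\Lambda^3$ gives $K\ge\big(\frac{\gamma}{2(\gamma-\lambda)}-o(1)\big)\Lambda$.
- If $\gamma=\lambda$, then $\Sigma_s=2\gamma s+O(1)$. Taking $\bar K=\Lambda^3$ gives $K\ge(\frac14-o(1))\Lambda^2$.
- If $\gamma<\lambda$, then $\Sigma_s\asymp e^{2(\lambda-\gamma)s}$ for $s\ge2$. Take $\bar K=\Lambda^{-3}\epsilon^{-\theta}$, so that $e^{\lambda s_1}=\epsilon^{\theta-1/2}$. By (8), the right side of (B-6) is at least $c\epsilon^{-\theta}$, contradicting $K\le\bar K$. So every position feedback has $K>\Lambda^{-3}\epsilon^{-\theta}$.

The first two bounds are trivial for $K>\Lambda^3$, so they too hold for every position feedback. ∎

## Appendix C. The lower bound in one dimension

Let $d=1$. Suppose that, along a sequence $\epsilon\to0$, there are position feedbacks with $\epsilon K\to0$. For $\gamma<\lambda$ we derive a contradiction, by showing that the feedback creates a trap behind the barrier top. Steps 1 and 2 hold for every $\gamma$.

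**Step 1. The force converges.** By (A-1), $\mathbb E\int_0^T(v^2+Y^2)\,dt\to0$. Fix $\bar t>1$. By (5) and (7), with probability tending to one, $X$ passes $x_*(\bar t-1)$ before time $\bar t$ with bounded speed. By Markov's inequality, some such path also has $\int_0^Tv^2dt=o(1)$. Since $dx=P\,dt$ along it, $v\to0$ in $L^2[x_0,x_*(\bar t-1)]$. Thus $v\to0$ in $L^2_{\rm loc}[x_0,0)$.

The controlled process is a Langevin process in the potential

$$
U=U_0-\int_{x_0}^xv,\qquad U_0(x)=\int_x^0f_0 .
$$

We have shown that $U\to U_0$ locally uniformly on $[x_0,0)$.

**Step 2. The mean time is at most polynomial.** Itô's formula for $Y^2$ and (A-1) give

$$
2\gamma\epsilon\,\mathbb ET=\mathbb EY_T^2+2\,\mathbb E\int_0^T(kY^2-vY)\,dt\le C.\tag{C-1}
$$

**Step 3. Turning back is cheap.** As $k(0)<0$, there is $x_2\in(x_0,0)$ with $f_0<0$ on $[x_2,0)$. The origin is a saddle of $\ddot x+\gamma\dot x=f_0(x)$, because $f_0'(0)=\lambda(\lambda-\gamma)>0$. The solution $x_*$ enters this saddle. The left branch of its unstable manifold reaches $x_2$ with energy $\frac12\dot x^2+U_0=-4h$, where $h>0$ by dissipation.

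Cut both solutions close to the saddle, and join them by a smooth convex combination over unit time. For any $\eta_0>0$, this gives a smooth path $\phi:[0,t']\to[x_0,0)$ such that:

- $\phi=x_*$ on $[0,1]$, and $\phi>x_0$ afterwards;
- $\phi$ ends with energy $-4h$;
- $\int_0^{t'}(\ddot\phi+\gamma\dot\phi-f_0(\phi))^2dt\le\eta_0$.

Choose $x_3\in(\max\phi,0)$ with $U_0(x_3)>-h$. Choose a thin tube around $(\phi,\dot\phi)$, independent of $\epsilon$. If it is thin enough, paths from $x_0$ that stay in it have speed at least $c$ for $t\le1$, remain in $[x_0,x_3)$, and end with $H:=\frac12p^2+U\le-3h$.

Let $\tilde{\mathbb P}$ be the law of

$$
\tilde X_t=\phi(t)+\vartheta\chi(t)+\sigma\int_0^te^{-\gamma(t-s)}W_s\,ds,
$$

stopped at time $t'$ or on leaving the tube. Here $\vartheta$ is independent of $W$ and uniform on $[-\vartheta_0,\vartheta_0]$. The function $\chi$ is smooth, vanishes near $0$, and equals $1$ for $t\ge1$. For small $\vartheta_0$, the process stays in the tube with probability tending to one.

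For $t\ge1$, the density of $\tilde X_t$ is at most $1/(2\vartheta_0)$. Together with the speed bound for $t\le1$ and Step 1, this gives $\tilde{\mathbb E}\int v(\tilde X)^2dt\to0$. By (3) and convexity of relative entropy,

$$
4\gamma\epsilon\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le3\eta_0+Ct'\vartheta_0^2+o(1).
$$

Choose first $\eta_0$ and then $\vartheta_0$ so that $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le h/(4\epsilon)$.

**Step 4. Getting out is slow.** Start the controlled process from the measure $e^{-H/\epsilon}dx\,dp$ on $\{a<x<x_3\}$, and kill it at $a$. The mass that passes $x_3$ by time $t$ is at most the equilibrium flux [22],

$$
t\,e^{-U(x_3)/\epsilon}\int_0^\infty pe^{-p^2/(2\epsilon)}dp\le t\epsilon e^{h/\epsilon}.
$$

To see this, modify $U$ outside $[a',x_3]$ to be confining, count the upcrossings of $x_3$ by the stationary process, and let $a'\downarrow a$.

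Let $F$ be the set of endpoints of the tube from which $x_3$ is passed within time $e^{h/\epsilon}$ with probability at least $\frac12$. Then $\frac12|F|e^{3h/\epsilon}\le\epsilon e^{2h/\epsilon}$. Under $\tilde{\mathbb P}$, the state at time $t'$ has density at most $C/\epsilon$. So the event $\mathcal A$ of staying in the tube and ending outside $F$ has $\tilde{\mathbb P}(\mathcal A)\to1$.

By (4), $\mathbb P(\mathcal A)\ge e^{-h/(2\epsilon)}$. The Markov property then gives $\mathbb ET\ge\frac12e^{h/(2\epsilon)}$, contradicting (C-1). Hence $K\ge c/\epsilon$ for every position feedback. ∎

## Appendix D. Upper bounds

Call an event *negligible* if its probability is $O(\epsilon^n)$ for every $n$.

**Step 1. Negligible events cost nothing.** Consider a control (9) with $f$ adapted and $|f|\le C$. Suppose $f\ge\iota$ after a random time $\tau_0$, where $\iota\in(0,1]$.

Let $\mathcal H=1+\frac12P^2+\int_X^bf_{\rm wall}$. The drift of $\mathcal H^n$ is at most $C_n\mathcal H^{n-1}$. By induction, $\mathbb E\mathcal H_{t\wedge\tau}^n\le C_n(1+t)^n$. In particular, $X$ never reaches $a$.

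Since $d(P+\gamma X)=(f_{\rm wall}+f)\,dt+\sigma\,dW$, on $\{\tau>t\}$ we have $\iota t\le C(1+\tau_0+\mathcal H_t^{1/2}+|W_t|)$. Therefore

$$
\mathbb P(\tau>t)\le C_n(\iota t)^{-2n}\big((1+t)^n+\mathbb E\tau_0^{2n}\big).
$$

Also $|u|\le C\mathcal H^2$. Suppose $1/\iota$ and the moments of $\tau_0$ are bounded by powers of $1/\epsilon$. Then $X_\tau=b$ almost surely, and Hölder's inequality gives $\mathbb E(\int_0^\tau u^2dt)^2\le\epsilon^{-C}$. So negligible events contribute $o(1)$ to the cost.

For $f\equiv1$ and $w=0$, the same bounds give $\mathcal C\le C/\epsilon$. This is the upper bound in (iv).

**Step 2. The release.** Let $T_1$ be a stopping time with $|X_{T_1}|+|P_{T_1}|\le R\mu$, where $R\ge1$. For a small constant $c_0$, put

$$
R'=\sup_{t\ge0}\big(|W_{T_1+t}-W_{T_1}|-c_0t\big).
$$

This variable has an exponential tail. With $n(t)=(1-e^{-\gamma t})/\gamma$, we have, away from the wall,

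$$
X_{T_1+t}=X_{T_1}+n(t)P_{T_1}+\int_0^tn(t-s)f\,ds+\sigma\int_0^te^{-\gamma(t-s)}(W_{T_1+s}-W_{T_1})\,ds.
$$

As long as (10) holds, it follows that

$$
X_{T_1+t}\ge\mu\big(ct-C(R+R')\big)+c\int_0^{(t-1)_+}(X_{T_1+s})_+\,ds.
$$

Thus $X\ge-C\mu(R+R')$ throughout, so that $|u|\le C\mu(R+R')$. After a time $C(R+R')$ we have $X\ge\mu$. From then on, $u=0$ and $X$ grows exponentially. Hence

$$
\int_{T_1}^\tau u^2dt\le C\mu^2(R+R')^3,\qquad\tau-T_1\le C(R+R'+\Lambda).\tag{D-1}
$$

Condition (10) is needed only during this time and for $x\ge-C\mu(R+R')$.

**Step 3. The logarithmic regimes.** Let $\mu=\sqrt\epsilon$, $w=0$, $t_\epsilon=\Lambda/(2\lambda)$, and

$$
T_1=t_\epsilon\wedge T\wedge\inf\{t:|Y_t|\ge\mu\Lambda^2\}.
$$

We treat two controls together.

- *Control I*, for any $\gamma$, uses the momentum. It has $v=-gY$ with $g=2\lambda$ until $T_1$, and $f=f_{\rm rel}(X)$ afterwards.
- *Control II*, for $\gamma\ge\lambda$, is that of Section 4.1. For it we set $g=0$.

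Step 1 applies to both, with $\iota=\epsilon$ and $\tau_0=t_\epsilon$. Let

$$
d\zeta=-\big(k(x_*(t))+g\big)\zeta\,dt+\sqrt{2\gamma}\,dW,\qquad\zeta_0=0.
$$

The damping coefficient tends exponentially fast to $\gamma-\lambda+g\ge0$, so the propagator of this equation is bounded.

Up to $T_1$, (7) gives $|X-x_*|\le C\mu\Lambda^2$. So the wall is inactive, and $|(k(X)-k(x_*))Y|\le C\epsilon\Lambda^4$. For Control II, (11) gives $v=\epsilon$ until time $t_\epsilon'=t_\epsilon-C\log\Lambda$, and $v\le\mu$ afterwards. Subtracting the equations for $Y/\mu$ and $\zeta$, we find, up to $T_1$,

$$
|Y_t/\mu-\zeta_t|\le\epsilon^{1/4}\quad(t\le t_\epsilon'),\qquad|Y_t/\mu-\zeta_t|\le C\log\Lambda\quad(t\le t_\epsilon).
$$

Put $R=C(\log\Lambda+\sup_{t\le t_\epsilon}|\zeta_t|)$ with $C$ large. If $\gamma-\lambda+g>0$, Gaussian maximal inequalities give $\mathbb ER^3=O(\log^3\Lambda)$. If $\gamma-\lambda+g=0$, they give $\mathbb ER^3=O(\Lambda^{3/2})$.

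In both cases, the event $R+R'\ge\Lambda^2$ is negligible. Outside it, $T_1=t_\epsilon\wedge T$, and (7) gives $|X_{T_1}|+|P_{T_1}|\le R\mu$. So (D-1) applies, and $|\Psi|\le C\epsilon R^2$ at time $T_1$.

Now integrate (6) up to $T_1$, using $\ell(X_t)\le\lambda+Ce^{-\lambda t}+\epsilon^{1/4}$. The times after $t_\epsilon'$ contribute at most $C\epsilon R^2\log\Lambda$. We obtain

$$
K\le\Big(\lambda+\frac{g^2}{4\gamma}\Big)\int_0^{t_\epsilon}\mathbb E\zeta_t^2\,dt+C\,\mathbb ER^3.
$$

There are three cases.

- For Control I, $\mathbb E\zeta_t^2\to\gamma/(\gamma+\lambda)$, so $K\le(\frac12+o(1))\Lambda$.
- For Control II with $\gamma>\lambda$, $\mathbb E\zeta_t^2\to\gamma/(\gamma-\lambda)$, so $K\le\big(\frac\gamma{2(\gamma-\lambda)}+o(1)\big)\Lambda$.
- For Control II with $\gamma=\lambda$, $\mathbb E\zeta_t^2=2\gamma t+O(1)$, so $K\le(\frac14+o(1))\Lambda^2$.

**Step 4. The clock.** Consider the controller of Section 4.2, for which $\sqrt\epsilon\ll\mu\le\epsilon^{1/3}$. Write $\tilde O$ for bounds up to powers of $\Lambda$.

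By (12), the last time $\tau_0$ with $\hat t\le t_2+1$ has moments $\tilde O(1)$. So Step 1 applies with $\iota=c\mu$. Its conclusion extends to $\int|w|^2dt$, since the moments of $\Xi_t$ grow polynomially in $t$.

Outside a negligible event, $|W_t|+|W_t^\perp|<\Lambda^2+t$ for all $t$. Let $T_1$ be the first time this fails, or $t_2+2$ if that comes earlier. While the noise bound holds, $\hat t=t+\tilde O(\sqrt\epsilon/\mu)$ for $1\le t\le\Lambda^C$, and $\hat t\le2$ for $t\le1$. The following estimates hold pathwise up to $T_1$.

*Before the clock is used.* For $t\le t_1-1$ we have $v=0$. As long as $|Y|\le\epsilon^{1/4}$, (7) gives $k(X_t)=\gamma-\lambda+O(e^{-\lambda t}+\epsilon^{1/4})$. Solving (5) and using (8),

$$
Y_t=\sigma W_t-\sigma\int_0^tk(X_s)e^{-\int_s^tk(X_r)dr}W_s\,ds=\tilde O\big(\sqrt\epsilon\,e^{(\lambda-\gamma)t_1}\big)=\tilde O(\mu).
$$

So the restriction on $|Y|$ is never violated. The deviation $E=X-x_*$ satisfies $|E|+|\dot E|=\tilde O(\mu)$.

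*While the clock is used.* For $t_1-1\le t\le t_2+2$,

$$
d\dot E=\big(-\gamma\dot E+f-f_0(x_*(t))\big)dt+\sigma\,dW.
$$

In the middle regime of (13), the choice of $t_1$ gives

$$
|f-f_0(x_*(t))|\le Ce^{-\lambda t_1}|\hat t-t|=\tilde O(\mu).
$$

The remaining times lie in two intervals of bounded length, on which $|f-f_0(x_*(t))|\le C|E|+\tilde O(\mu)$. Gronwall's inequality on these two intervals, and direct integration between them, give $|E|+|\dot E|=\tilde O(\mu)$.

Hence $Y$ and $v=f-f_0(X)$ are $\tilde O(\mu)$ up to $T_1$, and $X$ stays in the domain of $p_*$. Outside the negligible event, $T_1=t_2+2$. At that time, $X$ and $P$ are $\tilde O(\mu)$ and $\Psi=\tilde O(\mu^2)$. By (6),

$$
\mathbb E\int_0^{T_1}\frac{u^2}{4\gamma}\,dt\le S+\tilde O(\mu^2).
$$

*After the clock is used.* Now $f=f_{\rm rel}(X)$. Outside a negligible event, (D-1) applies with $R+R'=\tilde O(1)$. Thus $\tau=\tilde O(1)$ and $\int_{T_1}^\tau u^2dt=\tilde O(\mu^2)$. Moreover, $w=\tilde O(\mu)$ on $[0,\tau]$. Altogether,

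$$
K\le\tilde O(\mu^2/\epsilon)=\tilde O(\epsilon^{-\theta}).
$$

**Step 5. Proof of Theorem 3.1.** Control I and (B-2) show that $-\log q^+=S/\epsilon+(\frac12+o(1))\Lambda$. Therefore $\Gamma_\epsilon$ is the infimum of $K$ over position feedbacks, minus $(\frac12+o(1))\Lambda$.

Claims (i) and (ii) follow from Step 8 of Appendix B and Control II, since $\frac{\gamma}{2(\gamma-\lambda)}-\frac12=\frac{\lambda}{2(\gamma-\lambda)}$. Claim (iii) follows from Step 8 of Appendix B and Step 4 above. Claim (iv) follows from Appendix C and Step 1 above. ∎

## References

[1] J. Yuan, A. Shah, C. Bentz, M. Cameron, Optimal control for sampling the transition path process and estimating rates, arXiv:2305.17112.

[2] W. E, E. Vanden-Eijnden, Towards a theory of transition paths, J. Stat. Phys. 123 (2006).

[3] J. Lu, J. Nolen, Reactive trajectories and the transition path process, Probab. Theory Related Fields 161 (2015).

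[4] C. Hartmann, C. Schütte, Efficient rare event simulation by optimal nonequilibrium forcing, J. Stat. Mech. (2012) P11004.

[5] Y. Gao, T. Li, X. Li, J.-G. Liu, Transition path theory for Langevin dynamics on manifolds: optimal control and data-driven solver, Multiscale Model. Simul. 21 (2023).

[6] A. N. Singh, D. T. Limmer, Variational deep learning of equilibrium transition path ensembles, arXiv:2302.14857.

[7] L. Holdijk, Y. Du, F. Hooft, P. Jaini, B. Ensing, M. Welling, Stochastic optimal control for collective variable free sampling of molecular transition paths, arXiv:2207.02149.

[8] K. Seong, S. Park, S. Kim, W. Y. Kim, S. Ahn, Transition path sampling with improved off-policy training of diffusion path samplers, arXiv:2405.19961.

[9] Y. Du, J. He, D. Zhang, E. Vanden-Eijnden, C. Domingo-Enrich, Rare event analysis via stochastic optimal control, arXiv:2604.13213.

[10] G. Earle, B. Van Koten, Relative entropy methods for the approximation of reactive trajectories, arXiv:2502.04605.

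[11] C. Hartmann, C. Schütte, W. Zhang, Model reduction algorithms for optimal control and importance sampling of diffusions, Nonlinearity 29 (2016).

[12] C. Schütte, A. Sikorski, J. Kresse, M. Weber, On-the-fly lifting of coarse reaction-coordinate paths to full-dimensional transition path ensembles, arXiv:2603.23266.

[13] J. Sanders, M. Baldovin, P. Muratore-Ginanneschi, Optimal control of underdamped systems: an analytic approach, arXiv:2403.00679.

[14] M. I. Freidlin, A. D. Wentzell, Random Perturbations of Dynamical Systems, 3rd ed., Springer, 2012.

[15] Y. Kifer, The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point, Israel J. Math. 40 (1981).

[16] V. I. Bogachev, M. Röckner, S. V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations, J. Funct. Anal. 271 (2016).

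[17] H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968).

[18] H. Föllmer, Time reversal on Wiener space, in: Lecture Notes in Math. 1158, Springer, 1986.

[19] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincaré Probab. Stat. 49 (2013).

[20] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[21] H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.

[22] E. Vanden-Eijnden, F. A. Tal, Transition state theory: variational formulation, dynamical corrections, and error estimates, J. Chem. Phys. 123 (2005).
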